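# Only the Laplacian Survives Coarse-Graining: A Classification of Stable Graph Shift Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph Laplacian is known to be stable when strongly connected sub-graphs are collapsed to single nodes, while the adjacency matrix and the normalized Laplacian are not. This work determines all graph shift operators on undirected weighted graphs that have this property. We assume only that each row of the operator is computed continuously from a neighbourhood of bounded radius. If arbitrary identification operators are allowed, stability forces the operator to be isospectral, on every graph, to one fixed polynomial in the Laplacian. For normal operators this condition is also sufficient. If signals are identified by copying them onto clusters, the operator must equal that polynomial. A quantitative version holds for entire networks. On any finite set of rationally weighted graphs, a graph convolutional network with local shift operators and coarse-graining error $\epsilon$ is within $2\epsilon$ of a Laplacian network of the same architecture. The proofs use graph coverings, Sunada's method and Artin's induction theorem.

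## 1 Introduction

Graph convolutional networks (GCNs) (Defferrard et al., 2016; Kipf & Welling, 2017) alternate point-wise non-linearities with functions of a graph shift operator. Many such operators are in use, and some architectures learn the operator from a parametrised family (Dasoulas et al., 2021). One criterion for choosing among them is **transferability**: two graphs describing the same object should produce similar outputs. For graphs approximating a common limit, this was established by Levie et al. (2021) and Ruiz et al. (2020).

Koke (2023) compared two graphs directly, using the resolvent framework of Post (2012). There the Laplacian is shown to be stable when a sub-graph of strong edges is collapsed (Theorem 5.6). A two-node example shows that no identification operators achieve this for the adjacency matrix or the normalized Laplacian (Theorem 5.7). The positive result has since been extended to several clusters (Koke et al., 2023) and to directed graphs (Koke, 2026). Koke et al. (2026) show that the standard architectures are discontinuous under collapse, and they construct continuous ones from the Laplacian.

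The negative results in these works treat particular operators and architectures. They leave open whether another normalization, a multi-hop operator or a motif-based reweighting could do as well as the Laplacian. We therefore ask: **which graph shift operators are stable under collapse?** Filters commuting with a given shift are classically polynomials in it, under a non-degeneracy condition (Sandryhaila & Moura, 2013). Here, however, no algebraic relation to the Laplacian is assumed.

The key observation is that stability can be used backwards. Every graph is the collapse of a graph without short cycles, and on such graphs local computations commute with coverings (Angluin, 1980). Stability passes this symmetry on to the collapsed graphs, where it is strong enough to determine the operator.

Section 2 fixes the setting. Sections 3 and 4 classify stable operators under arbitrary and canonical identifications. Section 5 treats entire networks, and Section 6 gives examples.

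## 2 Local Operators and Collapsing Edges

**Node-Signals:** A graph $G$ is finite, simple and undirected, with positive node weights $\mu_x$ and positive edge weights $W_{xy}$. It need not be connected. We call it **rational** if all its weights are rational. The space $\ell^2(G)$ carries the inner product $\langle f,g\rangle=\sum_x\overline{f(x)}g(x)\mu_x$. With $M$ and $D$ the diagonal matrices of node weights and degrees, the Laplacian is $\Delta_G=M^{-1}(D-W)$. The **$r$-ball** around a node is the weighted sub-graph induced on the nodes at most $r$ hops away.

**Local Operators:** We consider rules $T$ that assign a complex matrix $T_G$, acting on $\ell^2(G)$, to every graph $G$.

**Definition 2.1.** The rule $T$ is **local**, with radius $r\geq1$ and reach $k\le r$, if the following hold.

1. $T_G(x,y)=0$ whenever $x$ and $y$ are more than $k$ hops apart.
2. $T_G(x,y)=T_H(x',\iota(y))$ for every weight-preserving isomorphism $\iota$ from the $r$-ball around $x\in G$ to the $r$-ball around $x'\in H$ with $\iota(x)=x'$.

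It is **continuous** if, for each fixed set of nodes and edges, $T_G$ depends continuously on the weights.

Adjacency matrices, normalized and random-walk Laplacians, motif-weighted operators, and all their sums and products are local and continuous. Shift operators in the strict sense are those of reach one. We do not assume that $T_G$ is normal.

**Collapsing Edges:** Let $S$ be any set of edges of a graph $\widetilde G$. Dividing their weights by $\delta>0$ gives a graph $\widetilde G_\delta$. The connected components formed by $S$, including singletons, are the **clusters**.

The collapsed graph $G$ has one node per cluster. Node weights are summed within clusters, edge weights are summed between clusters, and edges inside a cluster disappear. The **canonical identification** $J:\ell^2(G)\to\ell^2(\widetilde G)$ copies each value onto its cluster. It is an isometry and commutes with all point-wise non-linearities. This is the several-cluster setting of Koke et al. (2023).

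**Stability:** We use the conditions of Definitions 5.1 and 5.2 in Koke (2023).

**Definition 2.2.** The rule $T$ is **stable** if there is an $\omega\in\mathbb C$, not an eigenvalue of any $T_G$, with the following property. For every collapse, write
$$R=(\omega\, Id-T_G)^{-1},\qquad \widetilde R^\delta=(\omega\, Id-T_{\widetilde G_\delta})^{-1}.$$
Then $\widetilde R^\delta$ stays bounded as $\delta\to0$, and there are linear maps $J^\delta,\widetilde J^\delta$ with $\|J^\delta\|_{op}\le2$ for which
$$J^\delta-(\widetilde J^\delta)^*,\qquad (Id-\widetilde J^\delta J^\delta)R,\qquad (Id-J^\delta\widetilde J^\delta)\widetilde R^\delta,\qquad \widetilde R^\delta J^\delta-J^\delta R \tag{1}$$
all tend to zero. It is **canonically stable** if one can always take $J^\delta=J$ and $\widetilde J^\delta=J^*$.

For normal operators, boundedness of $\widetilde R^\delta$ follows from (1). This fact and the next lemma are proved in Appendix A. The lemma is a direct consequence of the known convergence of Laplacian resolvents.

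**Lemma 2.3.** For every non-constant polynomial $p$, the rule $G\mapsto p(\Delta_G)$ is canonically stable.

## 3 Stability under Arbitrary Identifications

Arbitrary identification operators can absorb a unitary change of basis on each graph. One can therefore hope to determine at most the spectrum of a stable normal operator. Our main result does so, with or without normality.

**Theorem 3.1.** Let $T$ be local with reach $k$, continuous and stable. Then there is a polynomial $p$ with $1\le\deg p\le k$ such that
$$\det(z\,Id-T_G)=\det\big(z\,Id-p(\Delta_G)\big)\qquad\text{for every graph }G. \tag{2}$$
Conversely, if every $T_G$ is normal and (2) holds for a non-constant polynomial $p$, then $T$ is stable.

In particular, a stable shift operator of reach one has the eigenvalues of $a\Delta_G+b\,Id$, with constants $a\ne0$ and $b$ independent of the graph.

The proof in Appendix C has three steps.

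1. Stability implies that $T$ obeys Sunada's principle (Sunada, 1985): graphs built from isomorphic permutation representations are isospectral for $T$.
2. Artin's induction theorem then reduces the computation of $\operatorname{tr}T_G^s$ to regular multigraphs whose short cycles lie far apart.
3. On those multigraphs, a local quantity can only count nodes and short cycles. These counts are traces of polynomials in the Laplacian.

## 4 Stability under the Canonical Identification

Transferring a non-linear network calls for identifications that commute with its non-linearities (Koke, 2023, Theorem 5.4). With the canonical choice, the operator itself is determined.

**Theorem 4.1.** A local, continuous rule $T$ of reach $k$ is canonically stable if and only if there is a polynomial $p$ with $1\le\deg p\le k$ such that $T_G=p(\Delta_G)$ for every graph $G$.

For reach one, this leaves only $a\Delta+b\,Id$ with $a\neq0$. Appendix D contains the proof. It shows that $T$ is determined by its values on regular graphs with constant weights and no short cycles.

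## 5 Network Level Stability

A network might be stable even though its shift operators are not, because filters and non-linearities could compensate. It might also be only approximately stable. We now cover both possibilities.

A **local GCN** $\Phi$ is a finite composition of layers
$$f_i^{n}=\rho_n\Big(\sum_j g^n_{ij}(T^n_G)f_j^{n-1}\Big).$$
The rules $T^n$ are local and the $\rho_n$ are arbitrary point-wise functions. Each filter is holomorphic near the spectra that occur, or is an arbitrary function on them if $T^n$ is normal. Norms of multi-channel signals are direct-sum norms, and $J$ acts on each channel.

**Definition 5.1.** The **collapse error** of $\Phi$ is the least $\epsilon\in[0,\infty]$ such that, for all collapses and all inputs $f$,
$$\limsup_{\delta\to0}\|\Phi_{\widetilde G_\delta}(Jf)-J\Phi_G(f)\|\le\epsilon\|f\|.$$

**Theorem 5.2.** Let $\Phi$ be a local GCN with finite collapse error $\epsilon$, and let $\mathcal F$ be a finite set of rational graphs. There is a GCN $\Phi'$ with the same depth, widths and non-linearities, whose filters are polynomials in $(Id+\Delta)^{-1}$, such that
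$$\|\Phi_G(f)-\Phi'_G(f)\|\le2\epsilon\|f\|\qquad\text{for all }G\in\mathcal F\text{ and all }f.$$

The filters of $\Phi'$ may depend on $\mathcal F$. The factor two is independent of the graphs, the depth and the size of the filters.

Since $g(\Delta)$ multiplies constant signals by $g(0)$, the theorem has an immediate consequence for expressivity.

**Corollary 5.3.** A local GCN with collapse error zero maps each constant input to a constant output that is the same for all rational graphs.

Thus no choice of local shift operators allows an exactly stable network to distinguish featureless graphs by its node outputs.

It remains to identify the admissible Laplacian filters. Regularity at infinity, as assumed in Koke (2023), is sufficient but not necessary for vanishing collapse error.

**Lemma 5.4.** For continuous $g:[0,\infty)\to\mathbb C$, the filter $g(\Delta)$ has collapse error zero if and only if $g(\lambda)/\lambda\to0$ as $\lambda\to\infty$. Every Laplacian GCN with bounded continuous filters and continuous non-linearities has collapse error zero.

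Theorem 5.2 is proved in Appendix D, and Lemma 5.4 in Appendix E.

## 6 Examples

**Operators that Pass the Two-Node Test:** The signless Laplacian $M^{-1}(D+W)$ is unitarily equivalent to $\Delta$ on every tree. No collapse of a tree can therefore reveal an instability. If it were stable, Theorem 3.1 would hold with $p(\lambda)=\lambda$. On the unweighted triangle, however, its eigenvalues are $1,1,4$ instead of $0,3,3$.

The same argument excludes adding to $\Delta$ any non-zero, positive semi-definite, local and continuous term that vanishes on trees, such as a triangle-motif Laplacian. Trees force $p(\lambda)=\lambda$, while the added term changes the trace on some graph.

**The Two Notions of Stability Differ:** Let $U_G=\operatorname{diag}(e^{i\mu_x})$. The rule $U_G\Delta_GU_G^*$ is local, continuous and self-adjoint. It is stable by Theorem 3.1, but not canonically stable by Theorem 4.1.

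**Locality is Needed:** Consider the potential $V_G(x)=(Id+\Delta_G)^{-1}(x,x)/\mu_x$. Lemma A.1 gives $V_{\widetilde G_\delta}\to JV_G$. A second application shows that $\Delta_G+\operatorname{diag}(V_G)$ is canonically stable.

This operator is supported on the edges and the diagonal, but its coefficients are not local. On two adjacent nodes of unequal weight, $V_G$ is not constant. The constant signal is then not an eigenvector, so the operator is not a function of $\Delta_G$.

## 7 Discussion

Among local and continuous graph shift operators, stability under collapse singles out the polynomials in the Laplacian. This holds exactly for the canonical identification, and at the level of spectra for arbitrary identifications. For entire networks, other local operators can improve on the Laplacian by at most twice the collapse error they incur. The last example shows that non-local quantities, such as the diagonal of the resolvent, can supply further structural information without losing stability.

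Our proofs collapse several clusters at once and allow weak edges inside a cluster. We do not know whether stability under the single-cluster collapses of Koke (2023) alone gives the same classification. The classification on directed graphs is also left open.

## References

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.* 53, 2020.

P. Cartier. Harmonic analysis on trees. *Proc. Sympos. Pure Math.* 26, 1973.

G. Dasoulas, J. Lutzeyer and M. Vazirgiannis. Learning parametrised graph shift operators. *ICLR*, 2021.

M. Defferrard, X. Bresson and P. Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. *NeurIPS*, 2016.

I. M. Isaacs. *Character Theory of Finite Groups*. Academic Press, 1976.

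T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

C. Koke. Limitless stability for graph convolutional networks. arXiv:2301.11443, 2023.

C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026.

C. Koke, A. Saroha, Y. Shen, M. Eisenberger and D. Cremers. ResolvNet: A graph convolutional network with multi-scale consistency. arXiv:2310.00431, 2023.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein and D. Cremers. Graph neural networks are not continuous across graph resolutions. *ICML*, 2026. arXiv:2605.31315.

R. Levie, W. Huang, L. Bucci, M. Bronstein and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR* 22, 2021.

O. Post. *Spectral Analysis on Graph-like Spaces*. Springer, 2012.

L. Ruiz, L. Chamon and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.

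A. Sandryhaila and J. Moura. Discrete signal processing on graphs. *IEEE Trans. Signal Process.* 61, 2013.

T. Sunada. Riemannian coverings and isospectral manifolds. *Ann. of Math.* 121, 1985.

## A Resolvents under Collapse

Write $\Delta_{\widetilde G_\delta}=\Delta_0+\Delta_S/\delta$, where $\Delta_S$ is the Laplacian of the edges in $S$ and $\Delta_0$ that of the remaining edges. The kernel of $\Delta_S$ is the range of $J$. Comparing energy forms gives $J^*\Delta_0J=\Delta_G$. The following fact is standard (cf. Koke et al., 2023).

**Lemma A.1.** If positive semi-definite operators $B_\delta$ converge to $B$, then
$$(Id+B_\delta+\Delta_S/\delta)^{-1}\longrightarrow J(Id+J^*BJ)^{-1}J^*.$$
Consequently, for every continuous $\varphi$ on $[0,\infty)$ that vanishes at infinity,
$$\varphi(\Delta_{\widetilde G_\delta})\longrightarrow J\varphi(\Delta_G)J^*. \tag{3}$$

*Proof.* Decompose the space into the range of $J$ and its orthogonal complement. The second diagonal block of $Id+B_\delta+\Delta_S/\delta$ is at least $c/\delta$ for some $c>0$, and the other three blocks converge. Block inversion gives the first claim.

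For the second, write $\varphi(\lambda)=\psi(1/(1+\lambda))$, with $\psi$ continuous on $[0,1]$ and $\psi(0)=0$. Apply $\psi$ to the first limit with $B_\delta=\Delta_0$. ∎

*Proof of Lemma 2.3.* Choose $\omega\notin p([0,\infty))$ and apply (3) to $\varphi=(\omega-p)^{-1}$. This gives $\widetilde R^\delta\to JRJ^*$, which implies all conditions of Definition 2.2. ∎

**Lemma A.2.** Let $T$ be stable. Counting algebraic multiplicities, $|G|$ eigenvalues of $T_{\widetilde G_\delta}$ converge to those of $T_G$, and the others tend to infinity in modulus.

*Proof.* Every sequence $\delta\to0$ has a subsequence along which $J^\delta\to U$ and $\widetilde R^\delta\to Q$. By (1) and invertibility of $R$,
$$U^*U=Id,\qquad Q=UU^*Q,\qquad QU=UR.$$
Thus $Q$ is block triangular, with diagonal blocks $R$ and $0$. Its characteristic polynomial does not depend on the subsequence. Hence the eigenvalues of $\widetilde R^\delta$ converge to those of $R$, together with zeros. Now apply $z\mapsto\omega-1/z$. ∎

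Finally, we check that boundedness is automatic in the normal case. By (1), the operator
$$(\widetilde R^\delta)^2=(\widetilde R^\delta J^\delta)\widetilde J^\delta\widetilde R^\delta+\widetilde R^\delta(Id-J^\delta\widetilde J^\delta)\widetilde R^\delta$$
has norm $\mathcal O(\|\widetilde R^\delta\|_{op})$. By normality, its norm equals $\|\widetilde R^\delta\|_{op}^2$.

## B Diagrams, Lifts and Subdivisions

Throughout, $T$ is local with radius $r$ and reach $k$. The **girth** of a multigraph is the length of its shortest cycle. Loops and pairs of parallel edges count as cycles of lengths one and two. The **valence** of a node is its number of incident edges, with loops counted twice.

We will use that free groups are residually finite. In particular, for any $g$, a finitely generated free group has a finite quotient in which no non-trivial element of length at most $g$ becomes trivial.

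**Diagrams:** A diagram $\mathcal M$ is a finite multigraph with positive node weights and edge weights in $(0,\infty]$. Its **reduction** $[\mathcal M]$ is the graph obtained by contracting the infinite edges, adding the weights of merged nodes and of parallel edges, and deleting loops.

**Lifts:** Orient the edges of $\mathcal M$, and assign to each edge $e$ a permutation $\sigma_e$ of a finite set $\Omega$. The resulting **lift** has nodes $(x,i)$ with $x\in\mathcal M$ and $i\in\Omega$. Each edge $e$ from $x$ to $y$ gives edges from $(x,i)$ to $(y,\sigma_ei)$, one for each $i$. All weights are copied. A lift of a lift is again a lift.

**Subdivisions:** Put $L=r+1$ and fix a small $\eta>0$. Define a graph $\mathcal M_\delta$ as follows.

- Replace every edge by a path of $2L+1$ edges.
- If the original weight is finite, give it to the middle edge. Give all other edges weight $1/\delta$.
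- Give each new node weight $\eta$. Subtract $L\eta$ times the valence from the weight of each original node.

Three properties follow directly from the construction.

1. The graph $\mathcal M_\delta$ is simple and has girth greater than $2r+1$.
2. Collapsing the edges that were given weight $1/\delta$ yields $[\mathcal M]$.
3. If $\mathcal N$ is a lift of $\mathcal M$ and the same $\eta$ is used, then $\mathcal N_\delta$ is a lift of $\mathcal M_\delta$. The middle edges carry the permutations $\sigma_e$, and all others carry the identity.

**Lemma B.1.** Let $X$ be a lift of a graph $Y$ of girth greater than $2r+1$. For $y'$ within $r$ hops of $y$, let $\sigma_{yy'}$ be the product of the permutations along the unique shortest path from $y$ to $y'$. Then
$$(T_Xu)(y,i)=\sum_{y'}T_Y(y,y')\,u(y',\sigma_{yy'}i). \tag{4}$$
In particular, $T_XP=PT_Y$ for the pull-back $(Pf)(y,i)=f(y)$.

*Proof.* A cycle in $X$ projects to a closed non-backtracking walk in $Y$, so $X$ also has girth greater than $2r+1$. The $r$-balls in both graphs are therefore trees, whose nodes correspond to non-backtracking walks of length at most $r$ from the centre. Such walks lift uniquely. Hence the projection is an isomorphism on each $r$-ball, and Definition 2.1 gives (4). ∎

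The next lemma is the classical description of radial operators on a regular tree (Cartier, 1973).

**Lemma B.2.** Fix $m,w>0$ and $d\ge2$. There is a polynomial $q$ of degree at most $k$ such that $T_X=q(\Delta_X)$ for every $d$-regular graph $X$ of girth greater than $2r+1$ with node weights $m$ and edge weights $w$.

*Proof.* All $r$-balls are the same rooted tree, whose automorphisms act transitively on each level. Thus $T_X=\sum_{j\le k}c_jA_j$, where $A_j$ is the indicator matrix of distance $j$ and the $c_j$ do not depend on $X$. With $A=A_1$, counting non-backtracking walks gives
$$A_2=A^2-d\,Id,\qquad A_{j+1}=AA_j-(d-1)A_{j-1}\quad(j\ge2),$$
as long as the indices are at most $r$. So $A_j$ is a polynomial of degree $j$ in $A=d\,Id-(m/w)\Delta_X$. ∎

## C Proof of Theorem 3.1

We begin with the converse. If all $T_G$ are normal and (2) holds, then $T_G=U_G\,p(\Delta_G)U_G^*$ for unitaries $U_G$. By Lemma 2.3, the maps $J^\delta=U_{\widetilde G_\delta}JU_G^*$ and their adjoints satisfy Definition 2.2.

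Now let $T$ be local, continuous and stable. Fix $m,w>0$, and let $F$ be the free group on $a_1,\dots,a_\ell$, with $\ell\ge2$. Let $\mathcal B$ be the diagram with one node of weight $m$ and $\ell$ loops of weight $w$.

An action of $F$ on a finite set $\Omega$ defines a lift $\mathcal S(\Omega)$ of $\mathcal B$, with $a_i$ acting along the $i$-th loop. This is the $2\ell$-regular Schreier multigraph of the action. Write $G(\Omega)=[\mathcal S(\Omega)]$. Since loops do not contribute to a Laplacian,
$$\Delta_{G(\Omega)}=\frac wm(2\ell\,Id-A_\Omega),\qquad A_\Omega=\sum_{i=1}^\ell(a_i+a_i^{-1})\ \text{ acting on }\mathbb C^\Omega. \tag{5}$$

**Sunada's Principle:**

**Lemma C.1.** Suppose the representation $\mathbb C^\Omega$ of $F$ embeds into $\mathbb C^{\Omega'}$. Then the eigenvalues of $T_{G(\Omega)}$ occur, with at least their multiplicities, among those of $T_{G(\Omega')}$. If the representations are isomorphic, the two operators are isospectral.

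*Proof.* Let $Q:\mathbb C^\Omega\to\mathbb C^{\Omega'}$ be an injective map commuting with $F$. Both subdivisions are lifts of $\mathcal B_\delta$. In (4), each $\sigma_{yy'}$ is the action of an element of $F$ that depends only on $y$ and $y'$. Therefore
$$T_{\mathcal S(\Omega')_\delta}(Id\otimes Q)=(Id\otimes Q)\,T_{\mathcal S(\Omega)_\delta}.$$
So the characteristic polynomial of $T_{\mathcal S(\Omega)_\delta}$ divides that of $T_{\mathcal S(\Omega')_\delta}$ for every $\delta$. Let $\delta\to0$ and apply Lemma A.2 to both subdivisions. ∎

**Actions with Isolated Cycles:** Fix an integer $s\ge1$, and put
$$t=rs,\qquad \Theta(\Omega)=\operatorname{tr}T_{G(\Omega)}^s.$$
By locality, $\Theta$ is additive over disjoint unions. Moreover, the diagonal entry of $T^s_{G(\Omega)}$ at $x$ depends only on the $t$-ball around $x$ in $\mathcal S(\Omega)$, viewed as an unlabelled rooted multigraph.

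Call $\Omega$ **tangle-free** if every $3t$-ball in $\mathcal S(\Omega)$ contains at most one cycle. The notion is borrowed from the theory of random regular graphs (Bordenave, 2020).

**Lemma C.2.** There is a polynomial $p_s$ of degree at most $2t+1$ such that
$$\Theta(\Omega)=\operatorname{tr}p_s(\Delta_{G(\Omega)}) \tag{6}$$
for all tangle-free $\Omega$.

*Proof.* Let $N_j$ be the number of cycles of length $j$ in $\mathcal S(\Omega)$. Let $\theta(x)$ be any function of the unlabelled $t$-ball around $x$, and let $c_0$ be its value on the ball of the $2\ell$-regular tree. We claim that
$$\sum_x\theta(x)=c_0|\Omega|+\sum_{j=1}^{2t+1}c_jN_j, \tag{7}$$
with coefficients independent of the tangle-free set $\Omega$.

A $t$-ball that is not a tree contains exactly one cycle $C$. This cycle arises by adding one edge to a breadth-first tree, so its length $j$ is at most $2t+1$.

The nodes within $2t$ hops of such a cycle lie in a $3t$-ball. They therefore induce the cycle $C$ with complete regular trees attached, a multigraph determined by $j$, $t$ and $\ell$. Every $t$-ball containing $C$ lies in this multigraph. Hence the sum of $\theta(x)-c_0$ over all $x$ whose $t$-ball contains $C$ depends only on $j$. Calling it $c_j$ proves (7).

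Equation (7) applies to $\Theta$. It also applies to $\operatorname{tr}A_\Omega^i$ for $1\le i\le2t+1$, because a closed walk of length $i$ stays in the $t$-ball around its starting point. The contractible closed walks at each node are as numerous as in the tree. Every other closed walk uses all edges of the unique cycle in the ball. For $\operatorname{tr}A_\Omega^i$ we thus have $c_j=0$ when $j>i$, and $c_i=2i$.

The linear map
$$(|\Omega|,N_1,\dots,N_{2t+1})\longmapsto(\operatorname{tr}A_\Omega^0,\dots,\operatorname{tr}A_\Omega^{2t+1})$$
is therefore triangular and invertible. So $\Theta$ is a fixed linear combination of these traces, and (5) gives the claim. ∎

**Reduction to Tangle-Free Actions:** We use Artin's induction theorem in the following form (Isaacs, 1976, Theorem 5.21). *Every rational-valued character of a finite group $\Gamma$ is a rational linear combination of the permutation characters of the coset spaces $\Gamma/C$, with $C$ cyclic.*

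**Lemma C.3.** Equation (6) holds for every finite $F$-set $\Omega$.

*Proof.* Choose a finite quotient $\Gamma$ of $F$ through which the action on $\Omega$ factors, and in which no non-trivial element of length at most $4(6t+1)$ becomes trivial. It exists by residual finiteness, after intersecting two normal subgroups of finite index.

We claim that $\Gamma/C$ is tangle-free whenever $C$ is cyclic. Otherwise some $3t$-ball, centred at $x$, has two edges outside a breadth-first tree. These give two closed walks at $x$, of length at most $6t+1$, which freely generate a subgroup of the fundamental group.

That fundamental group is the stabilizer of $x$ in $F$. The two walks thus give non-commuting elements $\gamma_1,\gamma_2\in F$ fixing $x$. Their images in $\Gamma$ lie in a conjugate of $C$, so the images commute. The commutator of $\gamma_1$ and $\gamma_2$ is then a non-trivial element of length at most $4(6t+1)$ that is trivial in $\Gamma$. This contradiction proves the claim.

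Apply Artin's theorem to the character of $\mathbb C^\Omega$, clear denominators, and move negative terms to the other side. We obtain an integer $n\ge1$ and tangle-free sets $\Omega_\pm$, possibly empty, with
$$(\mathbb C^\Omega)^{\oplus n}\oplus\mathbb C^{\Omega_-}\cong\mathbb C^{\Omega_+}.$$
Lemma C.1 gives $n\Theta(\Omega)+\Theta(\Omega_-)=\Theta(\Omega_+)$. By (5), the right-hand side of (6) satisfies the same relation. The two sides of (6) agree on $\Omega_\pm$, so they agree on $\Omega$. ∎

**Equal Node Weights:** Consider a finite family of graphs with all node weights $m$ and rational edge weights. Choose $w$ so that all edge weights lie in $2w\mathbb N$, and choose $\ell$ sufficiently large.

Each graph in the family is then of the form $G(\Omega)$. Indeed, for each edge $\{x,y\}$, let $W_{xy}/(2w)$ generators act as the transposition of $x$ and $y$. Let the remaining generators act trivially. Lemma C.3 gives a polynomial of degree at most $2t+1$ with
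$$\operatorname{tr}T_G^s=\operatorname{tr}p_s(\Delta_G) \tag{8}$$
throughout the family.

We may always include the one-node graph and the two-node graphs with edge weights $1,\dots,2t+1$. These determine $p_s$ at $2t+2$ points. Hence $p_s$ does not depend on the rest of the family, and (8) holds for all graphs with node weights $m$ and rational edge weights.

Let $c$ be the value of $T$ on the one-node graph, so that $p_s(0)=c^s$. The trivial representation embeds into every non-zero permutation representation. By Lemma C.1, $c$ is therefore an eigenvalue of $T$ on the two-node graph with rational edge weight $W$. If $\beta$ is the other eigenvalue, (8) gives
$$p_s(2W/m)=\beta^s=p_1(2W/m)^s.$$
This holds for infinitely many $W$, so $p_s=p_1^s$ for every $s$.

Power sums determine the characteristic polynomial. Hence (2) holds with $p^{(m)}:=p_1$ for all graphs with node weights $m$ and rational edge weights. Continuity extends it to real edge weights. Collapsing the two-node graph sends one eigenvalue to infinity by Lemma A.2, so $p^{(m)}$ is not constant.

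**General Node Weights:** Suppose the node weights of $G$ lie in $m\mathbb N$. Replace each node $x$ by a path of $\mu_x/m$ nodes of weight $m$, joined by edges of weight $1/\delta$. Attach the original edges to the first nodes of these paths.

On the resulting graph, $T$ and $p^{(m)}(\Delta)$ are isospectral. Both rules are stable, so by Lemma A.2 they are also isospectral on $G$.

Comparing traces on the one-node and two-node graphs with unit node weights now gives $p^{(1/n)}=p^{(1)}=:p$ for all $n$. Thus (2) holds for all rational node weights, and by continuity for all graphs.

**The Degree Bound:** Suppose $e:=\deg p>k$. Let $C_n$ be the cycle on $n$ nodes with unit weights. By Lemma B.2, there is a polynomial $q$ of degree at most $k$ with $T_{C_n}=q(\Delta_{C_n})$ for all $n>2r+1$.

For any polynomial $h$, the number $\frac1n\operatorname{tr}h(\Delta_{C_n})$ is the sum of those coefficients of $h(2-z-z^{-1})$ whose exponents are divisible by $n$. Choose $s$ with $es>2r+1$, and compare $n=es$ with $n=es+1$.

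For $h=q^s$, the two numbers agree. For $h=p^s$, they differ by $2(-1)^{es}a^s\ne0$, where $a$ is the leading coefficient of $p$. This contradicts (2) and completes the proof of Theorem 3.1. ∎

## D Proofs of Theorems 4.1 and 5.2

For a network, let $r$ be the largest radius of its rules. A lift $\mathcal N$ of a diagram $\mathcal M$ induces a map $\pi:[\mathcal N]\to[\mathcal M]$. We write $\pi^*f=f\circ\pi$.

**Lemma D.1.** Let $\mathcal N$ be a lift of $\mathcal M$ with $|\Omega|=n$, and put $X=[\mathcal N]$ and $G=[\mathcal M]$. Then $\|\pi^*f\|=\sqrt n\|f\|$. Every local GCN with finite collapse error $\epsilon$ satisfies
$$\|\Phi_X(\pi^*f)-\pi^*\Phi_G(f)\|\le2\epsilon\sqrt n\,\|f\|.$$

*Proof.* Let $P$ be the pull-back from $\mathcal M_\delta$ to $\mathcal N_\delta$, and let $J_{\mathcal M},J_{\mathcal N}$ be the canonical identifications. The map $P$ multiplies norms by $\sqrt n$, and $J_{\mathcal N}\pi^*=PJ_{\mathcal M}$. This proves the first claim.

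By Lemma B.1, $P$ intertwines each local rule on the two subdivisions. On these two matrices, each filter agrees with a common interpolation polynomial. So $P$ intertwines the filters as well. It also commutes with point-wise functions, which gives $\Phi_{\mathcal N_\delta}(Pu)=P\Phi_{\mathcal M_\delta}(u)$. Consequently,
$$\begin{aligned}J_{\mathcal N}\big[\Phi_X(\pi^*f)-\pi^*\Phi_G(f)\big]={}&\big[J_{\mathcal N}\Phi_X(\pi^*f)-\Phi_{\mathcal N_\delta}(J_{\mathcal N}\pi^*f)\big]\\&+P\big[\Phi_{\mathcal M_\delta}(J_{\mathcal M}f)-J_{\mathcal M}\Phi_G(f)\big].\end{aligned}$$
As $\delta\to0$, the norm of each summand has upper limit at most $\epsilon\sqrt n\|f\|$. ∎

**Lemma D.2.** For every finite set $\mathcal F$ of rational graphs, there are $m,w>0$ and $d\geq2$ with the following property. Each $G\in\mathcal F$ is the reduction of a diagram with a lift whose reduction $X$

- is $d$-regular and has girth greater than $2r+1$,
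- has all node weights $m$ and all edge weights $w$, and
- satisfies $\Delta_X\pi^*=\pi^*\Delta_G$.

*Proof.* Choose $m$ so that all $\alpha_x=m/\mu_x$ are integers. Choose $w$ so that all $W_{xy}/w$ are even integers. Let $d$ be a sufficiently large common multiple of the numbers $2\alpha_x$.

Build a diagram $\mathcal M$ on the weighted nodes of $G$. Join $x$ and $y$ by $W_{xy}/w$ parallel edges of weight $w$. Add loops of weight $w$ until $x$ has valence $d/\alpha_x$. Then add one loop of infinite weight at every node. We have $[\mathcal M]=G$.

Take a lift $\mathcal N_0$ over a set whose size is divisible by every $\alpha_x$. On the infinite loop at $x$, use a permutation all of whose cycles have length $\alpha_x$. On finite edges, use the identity.

Contract the infinite edges of $\mathcal N_0$, keeping all finite loops and parallel edges. Each resulting node over $x$ consists of $\alpha_x$ copies of $x$. We thus obtain a $d$-regular multigraph $X_0$ with node weights $m$.

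Assign distinct free generators to the edges of $X_0$. Let them act by multiplication on a finite quotient in which no non-trivial element of length at most $2r+1$ becomes trivial. A cycle in the resulting lift $X$ spells a non-empty reduced word that is trivial in this quotient. Hence $X$ has girth greater than $2r+1$ and is simple.

Use the same permutations on the finite edges of $\mathcal N_0$, and the identity on its infinite edges. This gives a lift $\mathcal N$ of $\mathcal M$ with $[\mathcal N]=X$.

Finally, a node of $X$ over $x$ has $\alpha_xW_{xy}/w$ edges to nodes over $y\ne x$. Their total weight divided by $m$ is $W_{xy}/\mu_x$. Therefore $\Delta_X\pi^*=\pi^*\Delta_G$. ∎

*Proof of Theorem 5.2.* Take the graphs $X$ of Lemma D.2. By Lemma B.2, there are polynomials $q_n$ with $T^n_X=q_n(\Delta_X)$ on all of them.

For each filter $g^n_{ij}$, choose a polynomial in $(1+\lambda)^{-1}$ that agrees with $g^n_{ij}\circ q_n$ on the finitely many eigenvalues of these Laplacians. These filters define a Laplacian network $\Phi'$ with $\Phi'_X=\Phi_X$.

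Since $\pi^*$ intertwines the Laplacians and commutes with point-wise functions,
$$\Phi_X(\pi^*f)=\Phi'_X(\pi^*f)=\pi^*\Phi'_G(f).$$
Insert this into Lemma D.1 and cancel the factor by which $\pi^*$ scales norms. ∎

*Proof of Theorem 4.1.* Sufficiency is Lemma 2.3.

If $T$ is canonically stable, its resolvent is a one-layer local GCN with collapse error zero. For a finite set $\mathcal F$ of rational graphs, take the graphs $X$ of Lemma D.2. By Lemma D.1, $\pi^*$ intertwines the resolvents, and hence the operators. With $q$ from Lemma B.2,
$$\pi^*T_G=T_X\pi^*=q(\Delta_X)\pi^*=\pi^*q(\Delta_G).$$
Since $\pi^*$ is injective, $T_G=q(\Delta_G)$ throughout $\mathcal F$, with $\deg q\le k$.

We may always include in $\mathcal F$ the two-node graphs with unit node weights and edge weights $1,\dots,k+1$. These determine $q$. One polynomial therefore works for all rational graphs, and by continuity for all graphs. Lemma A.2, applied to the two-node graph, shows that it is not constant. ∎

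## E Proof of Lemma 5.4

Suppose $g(\lambda)/\lambda\to0$, and put $\varphi(\lambda)=g(\lambda)/(1+\lambda)$. Since $\Delta_SJ=0$, equation (3) gives
$$g(\Delta_{\widetilde G_\delta})J=\varphi(\Delta_{\widetilde G_\delta})(Id+\Delta_0)J\longrightarrow J\varphi(\Delta_G)(Id+\Delta_G)=Jg(\Delta_G).$$

Conversely, suppose $g(\Delta)$ has collapse error zero. Take the three-node path with unit weights and let $S$ consist of one edge. For small $\delta$, the top eigenvalue $\lambda_\delta$ is simple, depends continuously on $\delta$, and tends to infinity. By Lemma A.1, its spectral projection $Q_\delta$ converges to $Id-JJ^*$.

For non-constant $f$ on the collapsed graph,
$$Q_\delta\,g(\Delta_{\widetilde G_\delta})Jf=\frac{g(\lambda_\delta)}{\lambda_\delta}\,Q_\delta\Delta_0Jf.$$
The left-hand side tends to $(Id-JJ^*)Jg(\Delta_G)f=0$. The signal $\Delta_0Jf$ vanishes at exactly one of the two nodes joined by $S$. Hence $Q_\delta\Delta_0Jf$ has a non-zero limit, and $g(\lambda_\delta)/\lambda_\delta\to0$. Since $\lambda_\delta$ runs through all large values, $g(\lambda)/\lambda\to0$.

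Finally, if $g$ is bounded and continuous, the operators $g(\Delta_{\widetilde G_\delta})$ are uniformly bounded. Thus $u_\delta\to Jf$ implies $g(\Delta_{\widetilde G_\delta})u_\delta\to Jg(\Delta_G)f$. Likewise $\rho(u_\delta)\to J\rho(f)$ for continuous $\rho$. Induction over the layers proves the statement about networks. ∎
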